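# Pareto Compatible Approximate Shortest Paths in Near-Quartic Time per Destination for Any Fixed Number of Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $(1+\varepsilon)$-Pareto set for the $d$-criteria shortest path problem is *Pareto compatible* if each of its paths is exactly Pareto optimal. The algorithm Frame of Hanusse, Ilcinkas and Lentz has this property for $d=2$, but it can take exponential time.

For every fixed $d\ge2$, on simple directed graphs with $n$ vertices and integer weights in $[0,C]$, we compute such a set for one destination deterministically in time $n^4\,\varepsilon^{-3(d-1)}\,(\log(nC/\varepsilon))^{O_d(1)}$. The exponent of $n$ does not depend on $d$. For $d=2$, a variant returns at most twice the minimum number of paths. The exponent of the logarithm is large, so the result is theoretical.

**Keywords and phrases** Pareto compatibility, multicriteria shortest paths, approximation schemes, dynamic programming

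## 1 Introduction

### 1.1 Context and Motivation

A route planner that proposes a few representative paths should not propose one that another path beats on every criterion. Approximation schemes do not guarantee this, because rounding hides small differences between costs. Checking the output afterwards is also difficult, since deciding whether a given path is dominated is NP-hard.

Hanusse, Ilcinkas and Lentz [8] called this requirement Pareto compatibility. They achieved it for two criteria and asked about higher dimensions. In higher dimensions there is a second difficulty: even without compatibility, the classical schemes lose a factor $n$ for each additional criterion. We address both difficulties together.

### 1.2 Problem Description and State of the Art

We are given a simple directed graph with $n$ vertices, $m$ arcs and maximum degree $\Delta$, a source $s$, and a rational $0<\varepsilon\le1$. Each arc has a weight in $\{0,\dots,C\}^d$. The cost $c(P)$ of a path $P$ is the sum of its weights. Paths may repeat vertices, and vectors are compared componentwise.

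An $s$–$t$ path $P$ is *Pareto optimal* if no $s$–$t$ path $Q$ has $c(Q)\le c(P)$ and $c(Q)\ne c(P)$. A *$(1+\varepsilon)$-Pareto set* for $t$ is a set of incomparable $s$–$t$ paths that contains, for every $s$–$t$ path $Q$, a path $P$ with $c(P)\le(1+\varepsilon)c(Q)$. It is *Pareto compatible* if all its paths are Pareto optimal.

The multicriteria Dijkstra algorithm [7, 11, 3] finds all Pareto optimal costs, which may be exponentially many. Approximate sets of polynomial size always exist [13]. Tsaggouris and Zaroliagis [14] compute them with no error in one criterion, a guarantee studied in general by Herzel et al. [9]. For two criteria, Diakonikolas and Yannakakis [4] come within a factor 2 of the minimum cardinality, and Ashvinkumar [1] approximates restricted shortest paths in near-linear time. None of these approximation guarantees includes Pareto optimality.

Goldin and Salzman [6] include compatibility in their definition of the bicriteria problem and propose a best-first search. The closest work is [8]. Its algorithm Sector works in any dimension but is not compatible. Its algorithm Frame is compatible for $d=2$ and output sensitive, but its output can be exponential (Proposition 14). We know of no published compatible algorithm with a polynomial worst-case bound.

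### 1.3 Contributions

Our main result is Theorem 13: for fixed $d$, a Pareto compatible $(1+\varepsilon)$-Pareto set for one destination can be computed in time $\tilde O(n^4/\varepsilon^{3(d-1)})$. Here $\tilde O$ hides a factor $(\log(nC/\varepsilon))^{O_d(1)}$. For $d=2$, Corollary 15 also obtains the optimal factor 2 on the cardinality.

| | Criteria | Time for all destinations | Compatible |
|---|---|---|---|
| MC Dijkstra [7, 3] | fixed $d$ | $O(\Delta S_0^2)$ | yes |
| TZ [14] | fixed $d$ | $O(nm(n\log(nC)/\varepsilon)^{d-1})$ | no |
| Sector [8] | fixed $d$ | $O(\Delta S_\varepsilon\log^{d-1}(\Delta S_\varepsilon))$ | no |
| Frame [8] | $d=2$ | $O(\Delta S_\varepsilon\log(\Delta S_\varepsilon))$ | yes |
| Theorem 13 | fixed $d$ | $\tilde O(n^5/\varepsilon^{3(d-1)})$ | yes |

**Table 1.** $S_0$ is the total size of the exact Pareto sets, and $S_\varepsilon$ is the size of the algorithm's own output. Both can be exponential.

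Frame remains faster when its output is small. Running the two algorithms in alternation gives the better of the two bounds.

Our algorithm, Zoom, solves a budget-constrained problem exactly, for budgets that it may shift slightly. It examines the lower envelope of the costs in a window, at low resolution. If the envelope is visibly non-concave, it has a valley in which one budget can be replaced by a linear price, and the dimension drops. Otherwise Zoom moves to a smaller window on which the envelope is flatter.

Two ingredients keep the exponent of $n$ fixed. Each subproblem is rounded in proportion to the spread of its own costs, so polylogarithmic resolution is enough. An elimination rule then forces different windows to occupy disjoint parts of an auxiliary space, so some window always has a small table.

Several tools are classical. Stable solutions follow Ekeland's variational principle [5]. Lemma 2 combines the overlap argument of economic cap coverings [2] with region growing [10]. The auxiliary space is a version of Minty's parametrization of monotone relations [12].

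## 2 Preliminaries

### Notations

In Sections 2 and 3, the dimension $k$ is fixed, and constants in $O(\cdot)$ depend only on $k$. The number $\eta>0$ is smaller than a suitable constant depending on $k$. We write $\mathrm{poly}$ for a quantity bounded by $\eta^{-O(1)}$. A *cost* is a vector $y=(x,g)\in\mathbb R^k\times\mathbb R$, and $x$ is its *position*.

### Circuits

A *circuit* is a set of gates with an acyclic set of rules. A rule is either $A\to y$, with a constant $y\in\mathbb Z^{k+1}$, or $A\to A'+A''$. Each ordered pair $(A',A'')$ occurs in at most one rule. Some gates are *outputs*, and these occur on no right-hand side.

A *derivation* of $A$ is a tree obtained by expanding $A$ with the rules. Its cost is the sum of the constants at its leaves. A *solution* is a derivation of an output. We always delete the gates that occur in no solution.

The circuit has *size* at most $M$ if the numbers of gates, of constant rules, and of leaves in any derivation are all at most $M$. Its *depth* is the largest number of levels of a derivation. The *spread* of a coordinate over a set of derivations is its maximum minus its minimum.

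A solution $P$ is *lowest* if no solution $Q$ has $x(Q)=x(P)$ and $g(Q)<g(P)$.

We can *add slack* along an integer vector $z$, so that any of $0,z,\dots,(2^r-1)z$ may be added to a solution. To do so, sum in a balanced tree $r$ gates with constants $\{0,2^jz\}$, for $0\le j<r$. Then add this sum to each output, which creates the new outputs.

### Convex Bodies

For a convex body $S\subset\mathbb R^k$, let $\|\cdot\|_S$ be the norm with unit ball $S-S$, and put
$$S^\alpha=\{p: p+\alpha(S-S)\subseteq S\}.$$
We use three standard facts.

- The set $S^\alpha$ contains the homothet of $S$ of ratio $1-(k+1)\alpha$ about its centroid, when this ratio is positive. Hence $\operatorname{vol}(S\setminus S^\alpha)=O(\alpha)\operatorname{vol}S$.
- A concave function with oscillation $a$ on $S$ has slopes at most $a/\alpha$ on $S^\alpha$, in the norm $\|\cdot\|_S$.
- In suitable linear coordinates, $S-S$ lies between two cubes of constant side. We call these *normalized coordinates*.

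Let $\psi$ be concave on $S$, and let $0<\alpha\le1$. A point $x\in S^{11\eta}$ is *$\alpha$-smooth* if $\psi$ is differentiable at $x$ and
$$\psi(x+u)\ge\psi(x)+\nabla\psi(x)\cdot u-\alpha^2\eta^2\qquad\text{whenever }\|u\|_S\le\alpha\eta^2 .$$
If in addition $\psi(x+u)\le\psi(x)+\mu\cdot u+\alpha^2\eta^2$ on this ball, then subtracting gives
$$|(\mu-\nabla\psi(x))\cdot u|\le2\alpha\|u\|_S\quad\text{for all }u. \tag{1}$$

▶ **Lemma 1.** *If $\psi$ has oscillation $O(1)$, the points of $S$ that are not $\alpha$-smooth have volume $O(\eta)\operatorname{vol}S$.*

**Proof.** Use normalized coordinates. For some $r=O(\alpha\eta^2)$, the ball above lies in the convex hull of the points $\pm re_j$. The tangent function at $x$ minus $\psi$ is convex and nonnegative. On the ball it is therefore at most
$$\sum_j\bigl(2\psi(x)-\psi(x+re_j)-\psi(x-re_j)\bigr).$$
Integrate the $j$-th term over a chord of $S^{11\eta}$ parallel to $e_j$. It telescopes to two integrals of first differences over intervals of length $r$. The slopes are $O(1/\eta)$, so the result is $O(r^2/\eta)$. The sum thus has integral $O(\alpha^2\eta^3)\operatorname{vol}S$ over $S^{11\eta}$, and Markov's inequality concludes. ◀

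### Sections

Let $\gamma$ be concave and piecewise linear on a polytope $W$. For a slope $\mu$, put
$$D_\mu(x)=\max_{p\in W}\bigl(\gamma(p)-\mu\cdot p\bigr)-\bigl(\gamma(x)-\mu\cdot x\bigr),\qquad S(\mu,a)=\{x\in W:D_\mu(x)\le a\}.$$
The function $D_\mu$ is convex and nonnegative, and $S(\mu,a)$ is called a *section*. The next lemma partitions most of a set without cutting any thin section.

▶ **Lemma 2.** *Let $\sigma>0$, and let $U$ be a Boolean combination of half-spaces, consisting of interior points of $W$ at which $\gamma$ is differentiable. There are sections $S_i=S(\lambda_i,\sigma)$, each $\lambda_i$ being the gradient at a point of $U$, and disjoint sets $U_i\subseteq U\cap S_i^{11\eta}$, with the following properties. Write $|\mu|_i=\sigma^{-1}\max\{\mu\cdot u:\|u\|_{S_i}\le1\}$.*

*(a) If $|\mu-\lambda_i|_i\le1/2$, then $S(\mu,\sigma/2)\subseteq S_i$.*

*(b) $\sum_i\operatorname{vol}S_i=O\bigl(\operatorname{vol}\bigcup_iS_i^{10\eta}\bigr)$ and $\sum_i\operatorname{vol}U_i\ge\operatorname{vol}U-O(\eta)\sum_i\operatorname{vol}S_i$.*

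*(c) $|\nabla\gamma(x)-\lambda_i|_i\le1/4$ for $x\in U_i$.*

*(d) No section $S(\mu,\sigma\eta^6)$ meets two of the sets $U_i$.*

**Proof.** Scan the finitely many gradients at points of $U$. Keep a gradient $\lambda$ if $|\lambda-\lambda_i|_i>1/8$ for every $\lambda_i$ kept earlier.

For (a), take $x_0$ with $D_{\lambda_i}(x_0)=0$, and let $x\in W\setminus S_i$. Write $x=x_0+a(x_1-x_0)$ with $a>1$ and $D_{\lambda_i}(x_1)=\sigma$. By convexity,
$$D_\mu(x)\ge D_\mu(x)-D_\mu(x_0)=D_{\lambda_i}(x)+(\mu-\lambda_i)\cdot(x-x_0)\ge a\sigma-a\sigma/2>\sigma/2 .$$

Next let $\alpha=1/(2k+2)$, and suppose $p\in S_i^\alpha\cap S_j^\alpha$. The affine function $D_{\lambda_j}-D_{\lambda_i}$ is at least $-\sigma$ on $S_i$ and at most $\sigma$ at $p$. Hence $|\lambda_j-\lambda_i|_i=O(1)$, and $D_{\lambda_j}=O(\sigma)$ on $S_i$. By convexity, $S_i$ lies in a homothet of $S_j$ of ratio $O(1)$, and symmetrically.

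So the norms $|\cdot|_i$ with $p\in S_i^\alpha$ are equivalent up to constants. In any one of them, the corresponding slopes are $\Omega(1)$-separated and lie in a ball of radius $O(1)$. There are therefore $O(1)$ such indices. Since $\operatorname{vol}S_i^\alpha\ge2^{-k}\operatorname{vol}S_i$, the first part of (b) follows.

By averaging over $\Omega(1/\eta)$ disjoint shells, choose $r_i\in[1/8,1/4]$ such that
$$\{x\in S_i: r_i<|\nabla\gamma(x)-\lambda_i|_i\le r_i+\eta\}$$
has volume $O(\eta)\operatorname{vol}S_i$. For every $i$, delete this set from $U$. Also delete the points of $S_i$ that are not $\eta^2$-smooth for $-D_{\lambda_i}/\sigma$ on $S_i$. Put each remaining $x$ in $U_i$ for the first $i$ with $|\nabla\gamma(x)-\lambda_i|_i\le r_i$. Then $x\in S_i$ by (a), so $x\in S_i^{11\eta}$. This gives (c), and Lemma 1 gives the rest of (b).

For (d), suppose that $S(\mu,\sigma\eta^6)$ contains $x\in U_i$ and $x'\in U_j$ with $i<j$. By (1), $|\mu-\nabla\gamma(x)|_i\le2\eta^2$, so $x'\in S_i$ by (a). As $x'$ was not deleted, (1) applies to it too, and $|\nabla\gamma(x')-\lambda_i|_i\le r_i+4\eta^2$. The point $x'$ is outside the shell, so this quantity is at most $r_i$. This contradicts the choice of $j$. ◀

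## 3 General Algorithm

This section solves the following problem. We are given a circuit of size at most $M$, a solution $P_0$, and a rational $\rho\in(0,1]$. We are also given positive integers $R_1,\dots,R_k$ that bound the spreads of $x_1,\dots,x_k$ over the solutions. We must find a lowest solution $P$ with
$$|x_i(P)-x_i(P_0)|\le\rho R_i\quad\text{for all }i. \tag{2}$$
Let $\beta\ge2$ bound the depth, $\log M$, and the bit lengths of the input numbers.

We prove the time bound $M^2(\beta/\rho)^{O(1)}$ by induction on $k$ (Theorem 11). For $k=0$, it suffices to minimize $g$ bottom-up. Let $k\ge1$. Take for $1/\eta$ a power of two of order $\beta\rho^{-k}$, with a large enough constant factor, and set
$$L=\eta^{-2},\quad K=\eta^{-3},\quad\sigma=\eta^{27},\quad\theta=\sigma^2,\quad\zeta=\sigma^3,\quad\delta=\sigma^{12}.$$

### 3.1 Windows and Elimination Criterion

A *window* $N=(W,\ell,h)$ consists of a full-dimensional polytope $W\subset\mathbb R^k$, an affine function $\ell$, and a number $h>0$. Within a window, $\|\cdot\|$ means $\|\cdot\|_W$. The *height* of a cost $y=(x,g)$ is $H(y)=(g-\ell(x))/h$, and $\operatorname{dist}(y)$ is the distance from $x$ to $W$. We apply these notations to solutions through their costs, and we put
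$$d_N(y,y')=\max\bigl(\|x(y)-x(y')\|,\ |H(y)-H(y')|\bigr).$$

Windows form a tree, whose children are defined in Section 3.3. Let $R_g$ be the spread of $g$ over the solutions, or 1 if this spread is zero. The root has $W=x(P_0)+\prod_i[-\rho R_i/2,\rho R_i/2]$, $\ell=g(P_0)$ and $h=R_g$.

Each gate $A$ receives a *weight* $w(A)\in(0,1]$. Outputs have weight 1. For another gate, $w(A)$ is the average of $k+2$ numbers:

- the spreads of $x_1,\dots,x_k,g$ over the derivations of $A$, divided by $R_1,\dots,R_k,R_g$ respectively;
- the largest number of leaves of such a derivation, divided by $M$.

Every rule $A\to A'+A''$ satisfies $w(A)\ge w(A')+w(A'')$.

In a window, take the normalized coordinates of $W$ together with the linear part of $H$. At gate $A$, we round to a cubic lattice in these coordinates, of mesh $\Theta(\delta w(A)/\beta)$ and with $d_N$-error at most $\delta w(A)/\beta$. The *label* of a derivation is its rounded constant, or the rounded sum of the labels of its two subderivations. The weights on each level of a derivation of $A$ sum to at most $w(A)$. Its label is therefore within $\delta w(A)$ of its cost.

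▶ **Definition 3** (Table). *The table of $N$ is built bottom-up. At gate $A$, it holds the labels $y$ that the rules produce from constants or from labels already in the table, and that pass three tests.*

*(T1) If $A$ is an output, then $\operatorname{dist}(y)\le3\eta$ and $H(y)\le3$.*

*(T2) If $N$ has a parent $N^-$, some label $y'$ at $A$ in the table of $N^-$ has $d_{N^-}(y,y')\le2\delta w(A)/\sigma^2$.*

*(T3) If $N$ has a grandparent, no label $y'$ at $A$ in the grandparent's table satisfies, in the norm and height of $N$,*
$$\|x(y')-x(y)\|\le\eta/2\quad\text{and}\quad H(y')+K\|x(y')-x(y)\|<H(y)-\theta w(A).$$

*A solution is* kept *if the labels of all its subderivations, including itself, are in the table.*

Let $Y$ be the set of labels in the table at the outputs. Define the $L$-Lipschitz function
$$\varphi(p)=\min\Bigl(2,\ \min_{y\in Y}\bigl(H(y)+L\|p-x(y)\|\bigr)\Bigr).$$
Let $\gamma$ be its least concave majorant on $W$. We call the window *concave* if $\gamma\le\varphi+\zeta$ on $W$.

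▶ **Definition 4** (Validity). *A solution $P$ is* stable *if $\operatorname{dist}(P)\le2\eta$, $H(P)\le2$, and every solution $Q$ with $\|x(Q)-x(P)\|\le\eta$ satisfies*
$$H(Q)+K\|x(Q)-x(P)\|\ge H(P).$$
*A window is* valid *if:*

*(V1) every solution with $\operatorname{dist}\le5\eta$ has height at least $-1$;*

*(V2) every stable solution is kept;*

*(V3) if the window is concave, then $\gamma\le3/2$.*

By (V1) and (T1), $\varphi\ge-1-\delta$ and $|Y|\le\mathrm{poly}$.

▶ **Lemma 5.** *Assume (V1) and (V2), and let $P$ be a solution with $\operatorname{dist}(P)\le\eta$. If $H(P)\le2$, some kept solution $P^*$ satisfies $H(P^*)+K\|x(P^*)-x(P)\|\le H(P)$. In all cases,*
$$H(P)\ge\varphi(x(P))-2L\delta. \tag{3}$$

**Proof.** If $H(P)>2$, then (3) is trivial. Otherwise let $P^*$ minimize $H(Q)+K\|x(Q)-x(P)\|$ over the solutions $Q$ with $\operatorname{dist}(Q)\le5\eta$. By (V1), $\|x(P^*)-x(P)\|\le3/K$. The triangle inequality shows that $P^*$ is stable, so it is kept. Its label gives (3). ◀

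The root is valid. All solutions have $|H|\le1$ and only (T1) applies, which gives (V1) and (V2). If the root is concave, (3) gives $\gamma(x(P_0))\le2\zeta$. Since $W$ is symmetric about $x(P_0)$ and $\gamma\ge-1-\delta$, concavity gives (V3).

### 3.2 Non-Concave Windows

▶ **Lemma 6.** *Assume Theorem 11 in dimension $k-1$. Let $N$ be valid and not concave, with $M\cdot\mathrm{poly}$ labels in its table and data of bit length $\mathrm{poly}$. Then a lowest solution with $\operatorname{dist}\le\eta$ can be found in time $M^2\cdot\mathrm{poly}$.*

**Proof.** *Finding a valley.* At some point, $\gamma$ exceeds $\varphi$ by more than $\zeta$. This value of $\gamma$ comes from a convex combination of $k+1$ points of $W$. Combining them two at a time, we find $q_0,q_1\in W$ and $p=(1-a)q_0+aq_1$, with $0<a<1$, such that
$$\varphi(p)<(1-a)\varphi(q_0)+a\varphi(q_1)-\zeta/k .$$
Hence $\varphi(p)<2$, and $\varphi(p)$ is attained at some $y\in Y$ with $\|x(y)-p\|\le4/L$. Translate $q_0$ and $q_1$ by $x(y)-p$. Now $x(y)$ lies on the segment $[q_0,q_1]$. As $\varphi$ is $L$-Lipschitz, the displayed inequality holds for the translated points with $H(y)$ on the left.

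Put $u=q_1-q_0$. Choose a 1-Lipschitz affine function $\tau$ with $\tau(q_0)=0$ and $\tau(q_1)=\|u\|$. Let $\chi$ be the affine function of $\tau$ that agrees with $\varphi$ at $q_0$ and $q_1$. It is $L$-Lipschitz. The offset from the line through the segment,
$$\pi(x)=x-q_0-\tau(x)\,u/\|u\|,$$
is 2-Lipschitz and takes values in a space of dimension $k-1$. Give this space coordinates whose $\ell_1$-norm $|\cdot|$ satisfies $\|v\|\le|v|\le O(\|v\|)$.

*The recursive call.* View the table as a circuit whose gates are the pairs (gate, label). Retain the outputs whose label has $\tau\in[0,\|u\|]$, and call the resulting family of solutions $\mathcal F$. It contains a solution $P_1$ with label $y$.

Use $\pi(x)$ as the new position and $H-\chi$ as the new objective. Dropping additive constants and clearing denominators makes the costs integral. Add slack in both directions of each new position coordinate, at price $L$ per unit of $|\cdot|$. Let its range be a large enough constant in that norm.

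Apply Theorem 11 to $P_1$ with zero slack and tolerance $\Theta(\delta)$. We obtain a lowest solution at a position $v^*$ with $|v^*|=O(\delta)$. Every member of $\mathcal F$ can be moved to $v^*$ by slack, at price $L$ times its distance to $v^*$ and no less. So the part $P\in\mathcal F$ of the returned solution minimizes
$$E(Q)=H(Q)-\chi(x(Q))+L\,|\pi(x(Q))-v^*|$$
over $\mathcal F$. In particular,
$$E(P)\le E(P_1)\le-\zeta/k+O(L\delta)\le-\zeta/(2k).$$
We have $H(P)\ge-1$ and $\chi(x(P))\le2+L\delta$. It follows that $H(P)\le2$ and $\|\pi(x(P))\|=O(1/L)$, so $\operatorname{dist}(P)\le\eta$. The recursive instance has size $M\cdot\mathrm{poly}$, and its depth, bit length and inverse tolerance are $\mathrm{poly}$.

*The solution $P$ is lowest.* Otherwise, apply Lemma 5 to a lower solution with the same position. We get a kept solution $Q$ with $H(Q)+Kr<H(P)$, where $r=\|x(Q)-x(P)\|$. The function $E-H$ is $O(L)$-Lipschitz in the position, so $E(Q)<E(P)$. Thus $Q\notin\mathcal F$.

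By symmetry, assume that the label of $Q$ has $\tau<0$. Then the segment $[x(P),x(Q)]$ contains a point $q$ with $|\tau(q)|\le\delta$. This point satisfies $\|q-q_0\|\le\|\pi(x(P))\|+2r+\delta$. Using the label of $Q$ in the definition of $\varphi(q_0)$, we get
$$\chi(x(P))\le\varphi(q_0)+Lr+L\delta\le H(Q)+4Lr+L\|\pi(x(P))\|+O(L\delta).$$
As $4L\le K$, this gives $E(P)\ge-O(L\delta)$, a contradiction. ◀

### 3.3 Concave Windows

A valid concave window carries a set $U(N)$ of *foci*, all of them $\eta^{12}$-smooth for $\gamma$ on $W$. At the root, every such point is a focus.

Apply Lemma 2 to $\gamma$ and $U(N)$. Each section $S=S_i$ gives a child $N'=(W',\ell',h')$. Let $f$ be the tangent function of $\gamma$ at a focus with gradient $\lambda_i$, so that $S=\{x\in W:\gamma(x)\ge f(x)-\sigma\}$. We choose
$$S^{10\eta}\subseteq W'\subseteq S^{5\eta},\qquad|\ell'-\ell-hf|\le\delta h\ \text{ on }W,\qquad h'=2\sigma h .$$
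The freedom in $W'$ and $\ell'$ serves to round their descriptions. If $N'$ is concave, its foci are the points of $U_i$ that are $\eta^{12}$-smooth for $\gamma'$ on $W'$. Primes always refer to the child.

▶ **Lemma 7.** *Put $\psi=(\gamma-f)/(2\sigma)$.*

*(a) We have $\|u\|\le\|u\|_S\le\|u\|'\le2\|u\|_S\le\eta^{-15}\|u\|$. The distances $d_N$ and $d_{N'}$ are within a factor $\sigma^{-2}$ of each other.*

*(b) The child $N'$ is valid. If it is concave, then $|\gamma'-\psi|\le\sigma$ on $W'$.*

**Proof.** (a) Around the focus defining $f$, we have $f-\gamma\le\eta^{26}$ on the ball of radius $\eta^{14}$. By convexity, $S$ contains the concentric ball of radius $\eta^{15}$. Also, $W'$ contains a homothet of $S$ of ratio $1/2$. This compares the norms. The slopes of $f$ and of $(\ell'-\ell)/h$ are $O(1/\eta)$, which compares the distances.

(b) On $S$ we have $-1/2\le\psi\le0$. By (3), a solution with position in $S$ satisfies
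$$H'(P)\ge\psi(x(P))-O(\zeta/\sigma). \tag{4}$$
Positions with $\operatorname{dist}'\le5\eta$ lie in $S$, so (V1) holds.

For (V2), let $P$ be stable in $N'$. We first show that it is stable in $N$. It has $x(P)\in S$ and $H(P)\le\gamma(x(P))+6\sigma\le2$. Let $Q$ be a solution such that $u=x(Q)-x(P)$ has $\|u\|\le\eta$.

- If $\|u\|'\le\eta$, then $H(Q)-H(P)\ge-O(1/\eta)\|u\|-2\sigma K\|u\|'\ge-K\|u\|$.
- Otherwise $\|u\|>\eta^{16}>\sigma$, and (3) gives $H(Q)\ge H(P)-7\sigma-L\|u\|\ge H(P)-K\|u\|$.

Hence $P$ is kept in $N$, and by (a) its labels in $N'$ pass (T2). They clearly pass (T1).

Suppose that one of them fails (T3) at a gate $A$, because of a label $y'$. Substitute into $P$ a derivation of $A$ whose label in the grandparent is $y'$. Both label errors are at most $\sigma^8w(A)$ in $d_{N'}$, far below $\theta w(A)/K$. The resulting solution contradicts the stability of $P$. This proves (V2).

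We finally show that $|\varphi'(p)-\psi(p)|\le\sigma/2$ for $p\in W'$. This implies the bound on $\gamma'$, and hence (V3).

The solutions kept in $N'$ have positions in $S^\eta$, where $\psi$ is $(1/\eta)$-Lipschitz for $\|\cdot\|'$. Thus (4) gives $\varphi'(p)\ge\psi(p)-O(\zeta/\sigma)$.

For the upper bound, $\varphi(p)\le3/2$ is attained at some $y\in Y$. Along the segment from $p$ to $x(y)$, the function $\varphi$ decreases at rate $L$. The $\|\cdot\|$-ball of radius $\zeta$ about $p$ lies in $S^\eta$. On this ball, $\gamma$ is $O(1/\eta)$-Lipschitz by (a), and it is within $\zeta$ of $\varphi$. This forces $\|x(y)-p\|<\zeta$.

So some solution $P$ has $\|x(P)-p\|\le2\zeta$ and $H(P)\le\gamma(p)+\delta$. Applying (3) in $N'$ gives
$$\varphi'(p)\le H'(P)+2L\delta+2L\zeta\eta^{-15}\le\psi(p)+O\bigl(\zeta/(\sigma\eta)\bigr)\le\psi(p)+\sigma/2 .$$
◀

### 3.4 Separation Property

Write $W^+=W+\eta(W-W)$. In this subsection, $N$ is valid and concave, and $N_1,N_2$ are distinct concave children of $N$. For $i=1,2$, let $N_i'=(W_i',\ell_i',4\sigma^2h)$ be a child of $N_i$, with norm $\|\cdot\|_i'$. We first show that the slope drops substantially between these two grandchildren.

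▶ **Lemma 8.** *If $p_i\in(W_i')^+$ and $u=p_2-p_1$, then*
$$(\nabla\ell_1'-\nabla\ell_2')\cdot u>4\sigma^2h\,\bigl(K\|u\|_1'+K\|u\|_2'+4\bigr).$$

**Proof.** Let $S_i$ be the section defining $N_i$. Let $T_i\subseteq W_i$ be the section defining $N_i'$, and let $x_i\in U(N_i)$ be the focus at which its tangent function was taken. Then $x_i\in T_i$ and $p_i\in T_i^\eta$. Put $F_i=(\ell_i'-\ell)/h$.

Lemma 7(b) gives $|\gamma-F_i|=O(\sigma^2)$ on $T_i$. It also says that the majorant $\gamma_i$ of $N_i$ is within $\sigma$ of the corresponding concave function $\psi$. We may therefore apply (1) to $\gamma_i$ at $x_i$, with $\alpha=\eta^{12}$ and $\mu=\nabla\psi(x_i)$. In the notation of Lemma 2, this gives
$$|\nabla F_i-\nabla\gamma(x_i)|_i=O(\eta^{12}).$$

Choose linear forms $\nu_i$ with $|\nu_i\cdot v|\le4\sigma^2K\|v\|_i'$ for all $v$, and $\nu_i\cdot u=4\sigma^2K\|u\|_i'$. By Lemma 7(a), $|\nu_i|_i=O(\eta^9)$. Put $\mu_1=\nabla F_1-\nu_1$ and $\mu_2=\nabla F_2+\nu_2$.

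By Lemma 2(a,c), the function $\gamma(x)-\mu_i\cdot x$ attains its maximum in $S_i$. Concavity and $|\mu_i-\nabla\gamma(x_i)|_i=O(\eta^9)$ then give $D_{\mu_i}(x_i)=O(\sigma\eta^9)$. The function $D_{\mu_i}$ varies by $O(\sigma\eta^9)$ on $T_i$, so the same bound holds at $p_i$.

Suppose the lemma fails, that is, $(\mu_1-\mu_2)\cdot u\le16\sigma^2$. The identity
$$D_{\mu_1}(p_2)+D_{\mu_2}(p_1)=D_{\mu_1}(p_1)+D_{\mu_2}(p_2)+(\mu_1-\mu_2)\cdot u$$
gives $D_{\mu_1}(p_2)=O(\sigma\eta^9)$.

On $T_2$, the function $D_{\mu_1}$ is nonnegative and within $O(\sigma^2)$ of an affine function. Evaluating it at $p_2+\eta(p_2-x_2)\in T_2$ yields
$$\eta D_{\mu_1}(x_2)\le(1+\eta)D_{\mu_1}(p_2)+O(\sigma^2).$$
Thus $D_{\mu_1}(x_2)=O(\sigma\eta^8)$. The section $S(\mu_1,\sigma\eta^6)$ contains both $x_1$ and $x_2$, contrary to Lemma 2(d). ◀

▶ **Definition 9** (Footprint). *The footprint $Z(N)$ of a window is a family of subsets of $\mathbb R^k$. It has a component $Z_*=W$ and, for each gate $A$, a component*
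$$Z_A=\bigcup_y\Bigl(\frac{x(y)}{\theta w(A)}-W^+\Bigr),$$
*where $y$ ranges over the labels at $A$ in the table. Set operations act componentwise. The measure of such a family is*
$$|Z|=\operatorname{vol}Z_*+\frac{\theta^k}{M}\sum_A\operatorname{vol}Z_A .$$

▶ **Lemma 10.** *The footprint of a child is contained in that of its parent. The footprints of $N_1'$ and $N_2'$ are disjoint.*

**Proof.** For a child, $(W')^+\subseteq W$. By (T2), each point $x(y)/(\theta w(A))$ is within $2\sigma^8\le\eta$ of such a point of the parent. This proves containment.

Fix a gate of weight $w$. By (T2) and Lemma 7(a), each label in the table of a grandchild of $N$ is within $4\sigma^8w$, in $d_N$, of a label of $N$. In the distance of any grandchild of $N$, this is at most $4\sigma^4w$.

Now let $y$ and $y'$ be labels at this gate in two grandchildren of $N$, possibly the same one. Test (T3) implies, in the norm and height of the window of $y$,
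$$\|x(y')-x(y)\|\le\eta/4\ \Longrightarrow\ H(y')+K\|x(y')-x(y)\|\ge H(y)-2\theta w . \tag{5}$$

Suppose that the two footprints meet at this gate. Then there are labels $y_i$ and points $p_i\in(W_i')^+$ with $x(y_2)-x(y_1)=\theta wu$, where $u=p_2-p_1$. Since $\theta\|u\|_i'\le\theta\eta^{-30}\le\eta/4$, we can apply (5) in both windows:
$$g(y_2)-g(y_1)\ge\theta w\bigl(\nabla\ell_1'\cdot u-4\sigma^2h(K\|u\|_1'+2)\bigr),$$
$$g(y_1)-g(y_2)\ge\theta w\bigl(-\nabla\ell_2'\cdot u-4\sigma^2h(K\|u\|_2'+2)\bigr).$$
Their sum contradicts Lemma 8. A common point of the components $Z_*$ contradicts the same lemma with $u=0$. ◀

### 3.5 Zoom Algorithm

Let $N$ be a concave window with at least one focus. Write $Z^+(N)$ for the union of the footprints of its children. The *density* of $N$ is $\operatorname{vol}U(N)/|Z^+(N)|$.

**Algorithm 1** Zoom

1. Let $N$ be the root, and build its table. If $N$ is not concave, return the solution of Lemma 6.
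2. While $h>1/5$:
   - Build the children of $N$ and their tables.
   - If some child is not concave, return the solution that Lemma 6 gives for it.
   - Build the grandchildren of $N$ and their tables.
   - Replace $N$ by a child of largest density.
3. Return any solution kept in $N$.

▶ **Theorem 11.** *For every fixed $k$, a lowest solution satisfying (2) can be computed deterministically in time $M^2(\beta/\rho)^{O(1)}$.*

**Proof.** *Density.* At the root, the positions of the labels of a gate $A$ lie in a box with sides $O(w(A)R_i)$. Hence
$$|Z(N)|=O\Bigl(\prod_iR_i\Bigr)=O(\rho^{-k})\operatorname{vol}W .$$
By Lemmas 1 and 10, the root has density $\Omega(\rho^k)$.

Suppose that all children $N_i$ of $N$ are concave. Lemma 10 gives $\sum_i|Z^+(N_i)|\le|Z^+(N)|$. Lemmas 1 and 2(b) give
$$\sum_i\operatorname{vol}U(N_i)\ge\operatorname{vol}U(N)-O(\eta)\,|Z^+(N)| .$$
So one iteration lowers the density by at most $O(\eta)$. There are $O(\beta)$ iterations, because $R_g\le2^{O(\beta)}$. By the choice of $\eta$, the density always exceeds $\eta$. In particular, the next window always exists.

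*Correctness.* All windows are valid by Lemma 7. At Step 3, a kept solution $P$ exists because $\varphi\le3/2$. By (T1) and (V1), every solution $Q$ with the same position has $g(P)-g(Q)\le(4+\delta)h<1$. Costs are integers, so $P$ is lowest. The other exits are covered by Lemma 6.

Every returned solution has $\operatorname{dist}\le4\eta$ in its window. For a window other than the root, such positions lie in the parent's polytope. Thus (2) holds.

*Table sizes.* The root has $\mathrm{poly}$ labels per gate. By (T2), passing to a child multiplies the number of labels at each gate by at most $\mathrm{poly}$.

In any window, a ball of radius $\theta w(A)$ contains the positions of only $\mathrm{poly}$ labels of $A$. This is clear at the root and its children. In deeper windows, (5) confines the heights of these labels to an interval of length $O(K\theta w(A))$, and we count lattice points.

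Now let $N'$ be a child of the current window $N$. The density bound and Lemma 7(a) give
$$|Z(N')|\le\operatorname{vol}(W)/\eta\le\mathrm{poly}\cdot\operatorname{vol}W' .$$
At each gate, choose a maximal set of labels whose positions are more than $3\theta w(A)$ apart in $\|\cdot\|'$. Their pieces of $Z_A$ are disjoint, and each has volume at least $\operatorname{vol}W'$. So $M\cdot\mathrm{poly}$ labels are chosen in total. Every label is within $3\theta w(A)$ of a chosen one in position, so $N'$ has $M\cdot\mathrm{poly}$ labels. The same then holds for its children. This bound is derived afresh at each iteration, so its factors do not accumulate.

*Time.* To build a table, enumerate the lattice points allowed by (T2), or all possible labels at the root. Test them against (T1) and (T3), and then combine pairs of labels along the rules. Each pair of gates occurs in at most one rule, so this takes time $M^2\cdot\mathrm{poly}$. Back-pointers recover kept solutions.

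We take for $W'$ the convex hull of the cells meeting $S^{10\eta}$ in a grid of $\|\cdot\|_S$-mesh $\Theta(\eta)$. It has $O(\eta^{-k})$ vertices. Each generation shrinks lengths and heights by a factor at most $\mathrm{poly}$. We can therefore round all polytopes and all functions $\ell$ to a common precision of $O(\beta\log(1/\eta))$ bits. Bit lengths do not compound from one generation to the next.

The functions $\varphi$ and $\gamma$ have $\mathrm{poly}$ pieces, so there are $\mathrm{poly}$ children. The sets of foci are Boolean combinations of $\mathrm{poly}$ half-spaces, since each iteration adds only that many. In fixed dimension, the hulls, arrangements and volumes needed for these objects take time $\mathrm{poly}$.

To measure a component of $Z^+(N_i)$, cut space into unit cubes in the normalized coordinates of $W_i$. Each piece meets $O(1)$ cubes. Each cube meets $\mathrm{poly}$ pieces, by the local bound on labels above. Computing the volume cube by cube stays within the time bound.

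Finally, Lemma 6 is invoked at most once. This completes the induction. ◀

## 4 Shortest Paths (any fixed dimension)

Let $k=d-1$, and fix a destination $t$.

### 4.1 Exact Optima for Nearby Budgets

▶ **Proposition 12.** *Let $b\in\{0,\dots,2nC\}^k$. In deterministic time $\tilde O(n^4/\varepsilon^{2k})$ we can do one of the following:*

- *report correctly that no $s$–$t$ path has $c_i\le b_i$ for all $i\le k$;*
- *find $b'$ with $b\le b'\le(1+\varepsilon)b$, and a Pareto optimal path that minimizes $c_d$ subject to $c_i\le b_i'$ for all $i\le k$.*

**Proof.** Give a path the position $x=(c_1,\dots,c_k)$ and the objective
$$g=(2knC+1)c_d+\sum_{i\le k}c_i .$$
Use the repeated-squaring circuit, with gates $(u,v,j)$ for $0\le j\le\lceil\log_2n\rceil$. The gate $(u,v,0)$ has a constant rule for the arc $(u,v)$, if present, and a zero rule if $u=v$. The other rules are
$$(u,v,j)\to(u,z,j-1)+(z,v,j-1).$$
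The output is $(s,t,\lceil\log_2n\rceil)$. Its derivations are paths with at most $2n$ arcs, and they include all simple $s$–$t$ paths.

For each $i\le k$, add slack that increases $x_i$ at no cost in $g$, up to the first power of two exceeding $2b_i$.

At each gate, round the position upward to a fixed number of significant binary digits, and split the gate according to the rounded value. The depth is $\tilde O(1)$. Hence $\tilde O(1/\varepsilon)$ values per coordinate ensure that the rounded position $\tilde x$ of every derivation satisfies
$$x\le\tilde x\le(1+\varepsilon/10)x .$$
The resulting circuit has size $M=\tilde O(n^2/\varepsilon^k)$ and is built in time $\tilde O(M^2)$.

If no path has $\tilde x\le(1+\varepsilon/10)b$ before slack is added, we report infeasibility. Otherwise, take such a path. Add slack to it to obtain a solution $P_0$ with $x_i(P_0)=b_i+\lfloor\varepsilon b_i/4\rfloor$.

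Retain only the outputs with $b\le\tilde x\le(1+\varepsilon)b$. This preserves all solutions with $b\le x\le(1+\varepsilon/2)b$, and the spreads are now at most $R_i=\lfloor2\varepsilon b_i\rfloor+1$. Apply Theorem 11 with $\rho=1/16$, and let $b'$ be the position of the returned solution.

If $b_i'\ne x_i(P_0)$, integrality gives $R_i\ge16$, so $R_i/16\le\varepsilon b_i/4$. In all cases $|b_i'-x_i(P_0)|\le\lfloor\varepsilon b_i/4\rfloor$. Therefore $b\le b'\le(1+\varepsilon/2)b$.

Every simple path within the budgets $b'$ extends by slack to a solution with position $b'$. The returned solution is lowest, and deleting cycles increases no cost. So the returned path minimizes $g$ among all paths within these budgets. By the choice of $g$, it minimizes $c_d$ and is Pareto optimal. ◀

### 4.2 Pareto Compatible Property

The passage from budgets to a covering set uses the grid construction of [9].

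▶ **Theorem 13.** *Fix $d\ge2$. Given a simple directed graph with weights in $\{0,\dots,C\}^d$, vertices $s,t$ and $0<\varepsilon\le1$, a Pareto compatible $(1+\varepsilon)$-Pareto set for $t$ can be computed deterministically in time $\tilde O(n^4/\varepsilon^{3(d-1)})$. It has $O((\log(nC)/\varepsilon)^{d-1})$ paths. For every $s$–$t$ path $Q$, it contains a path $P$ with*
$$c_i(P)\le(1+\varepsilon)c_i(Q)\ \text{ for }i<d,\qquad c_d(P)\le c_d(Q).$$

**Proof.** Let each budget range over 0 and the integers $\lfloor(1+\varepsilon/3)^j\rfloor$ up to $2nC$. Apply Proposition 12, with accuracy $\varepsilon/3$, to each of the $O((\log(nC)/\varepsilon)^k)$ budget vectors. Keep one returned path of each cost. These paths are Pareto optimal, hence incomparable.

We may assume that $Q$ is simple. Some budget vector satisfies $c_i(Q)\le b_i\le(1+\varepsilon/3)c_i(Q)$ for all $i\le k$. The path returned for it has the required costs, because $(1+\varepsilon/3)^2\le1+\varepsilon$. ◀

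Repeating the computation for every destination gives the bound of Table 1.

## 5 How small is the output for two criteria?

The output-sensitive bound of Frame does not imply a polynomial running time.

▶ **Proposition 14.** *For every $r\ge1$, there is a bicriteria instance with $3r+1$ vertices and weights of $O(r)$ bits on which Frame outputs at least $2^r$ paths, whatever $\varepsilon$ is.*

**Proof.** Place $r$ stages in series. Stage $j$, for $0\le j<r$, offers two routes of two arcs each. The arcs of the first route have weight $(2^j,0)$, and those of the second have weight $(0,2^{j+1})$.

At any vertex, distinct paths have distinct costs, and a smaller first cost means a larger sum of the two costs. Frame removes a path only if another path has both a first cost and a sum of costs that are no larger [8, Definitions 9 and 10]. So it removes none of the $2^r$ paths. ◀

In contrast, Theorem 13 lets us recover the cardinality guarantee of Diakonikolas and Yannakakis [4] using only Pareto optimal paths.

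▶ **Corollary 15.** *Let $d=2$, and let $S^*$ be the minimum size of a $(1+\varepsilon)$-Pareto set for $t$. Under the assumptions of Theorem 13, a Pareto compatible $(1+\varepsilon)$-Pareto set of size at most $2S^*$ can be computed in time $\tilde O(n^4/\varepsilon^3)$.*

**Proof.** Put $a=1+\varepsilon/7$, so that $a^3\le1+\varepsilon$. Let $\mathcal S$ be the set given by Theorem 13 with accuracy $\varepsilon/7$. For $P,Q\in\mathcal S$, say that $P$ *serves* $Q$ if
$$a\,c_1(P)\le(1+\varepsilon)c_1(Q)\quad\text{and}\quad c_2(P)\le(1+\varepsilon)c_2(Q).$$
A subset that serves all of $\mathcal S$ is a $(1+\varepsilon)$-Pareto set. Each path serves an interval of $\mathcal S$ sorted by $c_1$, so a smallest such subset can be found greedily.

Let $P^\circ$ belong to a minimum $(1+\varepsilon)$-Pareto set, and consider the paths $Q\in\mathcal S$ that it covers. The representative of $P^\circ$ in $\mathcal S$ serves those with $a^2c_1(P^\circ)\le(1+\varepsilon)c_1(Q)$. The first costs of the remaining ones are within a factor $a^2$ of each other. Among them, the one with the smallest second cost serves all the others. Hence $2S^*$ paths suffice. ◀

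The smaller set need not remain exact in the second criterion. The factor 2 cannot be improved in polynomial time unless P = NP, even without compatibility [4, Theorem 3.2].

## 6 Conclusion

For any fixed number of criteria, Pareto compatibility can be achieved with a dependence on $n$ whose exponent is an absolute constant. This answers the question of [8] about dimensions three and above, and it replaces the exponential worst case of Frame by a polynomial one.

The exponent of $\log(nC/\varepsilon)$ grows quickly with $d$, and we make no claim of practical efficiency. The factor $n^4$ arises because the footprint argument bounds the total number of labels, while the tables combine pairs of labels. We leave open whether near-linear time is possible, and whether the work can be shared among destinations.
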